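# Two-stage stochastic linear semi-infinite programs with many realizations can be solved with $\tilde O(m_2+\sqrt{m_1})$ separation calls per realization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage stochastic linear semi-infinite programs with $m_1$ first-stage variables, $m_2$ second-stage variables and $K$ realizations. The variables are bounded, the constraints are given by deterministic separation oracles, and a strictly feasible point is known. We give a randomized decomposition algorithm that finds a feasible $\epsilon$-minimizer in $\tilde O(\sqrt{m_1})$ passes over the realizations. It makes $\tilde O\big(K(m_2+\sqrt{m_1})+(m_1m_2)^{O(1)}\big)$ oracle calls in total, and no assumption on the number of cuts is needed. Volumetric barrier decomposition has an iteration bound that grows like $\sqrt K$, and the best earlier oracle bound known to us is $\tilde O(K(m_1+m_2))$. The new oracle bound is polynomially smaller when $m_2$ is polynomially smaller than $m_1$ and $K$ exceeds a fixed polynomial, of large degree, in the dimensions. For such $K$ and $m_2\ge\max\{2,\sqrt{m_1}\}$, it is optimal up to logarithmic factors.

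**Keywords:** Semi-infinite programming, Stochastic programming, Decomposition, Cutting planes, Oracle complexity

**AMS Classification:** 90C15, 90C25, 90C34, 90C60

## 1 Introduction

This paper is concerned with the complexity of the two-stage stochastic linear semi-infinite program (SLSIP) with $K$ realizations,

$$
\begin{aligned}
\min\quad & c^\top x+\sum_{k=1}^K d^{(k)\top}y^{(k)}\\
\text{s.t.}\quad & a_\gamma^\top x\ge b_\gamma, && \gamma\in\Gamma,\\
& w_\lambda^{(k)\top}y^{(k)}+t_\lambda^{(k)\top}x\ge h_\lambda^{(k)}, && \lambda\in\Lambda,\ k=1,\dots,K.
\end{aligned}\tag{1}
$$

Here $x\in[0,1]^{m_1}$ and $y^{(k)}\in[0,1]^{m_2}$, and the probabilities are absorbed into the vectors $d^{(k)}$. The index sets may be infinite, so an algorithm learns the constraints by asking for one that a given point violates. We count these *separation calls*, and also the *passes*, meaning the iterations that visit all realizations.

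In 1999, Luo et al. [2] analyzed logarithmic barrier decomposition for deterministic semi-infinite programs. Barrier decomposition for stochastic programs was developed by Zhao [3] and, with the volumetric barrier, by Ariyawansa and Zhu [4]. Mehrotra and Özevin [5] obtained an iteration bound independent of $K$ under an additional probabilistic assumption. In 2018, Alzalg, Gafour and Alzaleq [1] treated (1). Their main result, [1, Theorem 5.1], bounds the number of short-step iterations by $\sqrt{K(m_1+m_2)}\,m_1^{1/4}$ times a logarithm. Each iteration solves all $K$ discretized second-stage problems. The theorem assumes that finitely many cuts are generated, and the accompanying bound on their number is not polylogarithmic in $1/\epsilon$.

Cutting-plane methods have better oracle bounds. Nesting Vaidya's method [6] takes $\tilde O(m_1)$ passes and $\tilde O(Km_1m_2)$ calls. In 2022, Dong et al. [7] minimized sums of convex functions with a number of calls nearly linear in the total size of their supports; see [8] for a weighted refinement. For (1) this gives $\tilde O(K(m_1+m_2))$, which is the best earlier bound we know.

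We prove the following in Theorem 5.1, assuming deterministic oracles and a known strictly feasible point. A feasible $\epsilon$-minimizer can be found, with probability $0.99$, using $\tilde O(\sqrt{m_1})$ passes and

$$\tilde O\big(K(m_2+\sqrt{m_1})+(m_1m_2)^{O(1)}\big)$$

separation calls. For example, take $m_2=\sqrt{m_1}$ and $K$ large. The cost per realization drops from $\tilde O(m_1)$ to $\tilde O(\sqrt{m_1})$, which is the cost of solving one second-stage problem once. Theorem 5.2 shows that $\Omega(Km_2)$ calls are necessary when $m_2\ge2$.

Reducing the number of passes would not be enough for this result. Solving the second-stage problems afresh in each pass costs $\tilde O(m_2\sqrt{m_1})$ calls per realization, which in the example is no better than [7]. We therefore keep the second-stage cuts from one pass to the next. Reuse of cuts is familiar in computation [9], but an old cut may be useless at a new first-stage point. Our main device is a *rehearsal*: between passes, the master problem tries its current point on a random realization and adjusts its objective slightly in response. The real passes occur at random times among the rehearsals. A martingale argument then bounds the number of retained cuts by $\tilde O(Km_2)$.

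Several ingredients come from earlier work.

- Setting aside the few constraints that a random sample fails to represent is Clarkson's idea [10].
- Our master point is a Gaussian Steiner point. Lemma 4.5(ii) adapts [11, Lemma 3.2] to functions, in the spirit of [12].
- Lemma 4.5(i) is the usual smoothing estimate for the perturbed leader [13]. Our rescaling step is modeled on the minimal mean width position [14].
- We also use inscribed ellipsoids [15, 16], a radial reformulation [17], and linearizations as control variates [18].

The result concerns oracle complexity. Its additive polynomial has very large degree and its logarithmic factors are worse than those of [7], so [7] remains the better bound for small $K$. We make no claim about arithmetic or bit complexity.

Section 2 gives the assumptions and a penalized form of (1). Section 3 relates the two problems and computes affine minorants. Section 4 establishes properties of the recourse models and of a potential function. Section 5 states the algorithm and its complexity, and Section 6 concludes. The complexity proofs are in Appendix A.

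We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $t^+:=\max\{t,0\}$. For an invertible matrix $M$ we put $|h|_M:=|M^\top h|$; the dual norm is $|M^{-1}a|$. The vector $g$ is standard Gaussian in $\mathbb R^{m_1}$. The symbol $\tilde O$ hides powers of the logarithm $L$ defined in Section 2.2.

## 2 Problem formulation and assumptions

### 2.1 The SLSIP problem and its oracles

Let $\mathcal C_k\subseteq[0,1]^{m_1+m_2}$ be the set of pairs $(x,y)$ that satisfy the first-stage constraints and the constraints of realization $k$. We normalize so that $|c|\le1$ and $|d^{(k)}|\le1$, and fix $\epsilon\in(0,1)$.

**Assumption 2.1.** For each $k$ there is an oracle that, given a point, either confirms that it lies in $\mathcal C_k$ or returns a violated constraint. The answer is a fixed function of the point.

**Assumption 2.2.** We are given $r>0$ and points $u_k^0=(x^0,y_k^0)$ such that $\mathcal C_k$ contains the ball of radius $r$ about $u_k^0$.

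The oracle need not return a most violated constraint, and complete recourse is not assumed. Computations on data already known, including explicit convex programs and random sampling, are taken to be exact. Ties are broken by fixed rules.

### 2.2 The penalized problem

Let $\rho_k(u):=\inf\{t>0:u_k^0+(u-u_k^0)/t\in\mathcal C_k\}$. This function is convex and $(1/r)$-Lipschitz. Put $\kappa:=(K+1)(m_1+m_2)$ and $\sigma:=2K\kappa m_1/r$, and define

$$
\phi_k(x,y):=\frac{c^\top x+Kd^{(k)\top}y+K\kappa\,(\rho_k(x,y)-1)^+}{\sigma},
$$

$$
f_k(x):=\min_{y\in[0,1]^{m_2}}\phi_k(x,y),\qquad F:=\frac1K\sum_{k=1}^K f_k .
$$

These functions are convex and $(1/m_1)$-Lipschitz, with $x$ ranging over all of $\mathbb R^{m_1}$.

We use the parameters

$$
L:=\Big\lceil C_2\ln\frac{2Km_1m_2}{r\epsilon}\Big\rceil,\quad R:=m_1L^5,\quad Q:=(m_1m_2L)^{C_1},\quad \varepsilon_0:=\frac{\epsilon}{8\sigma},
$$

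$$
\delta:=\frac1{4L},\quad \eta:=R^{-10},\quad N:=R^{12},\quad n:=R^{50},\quad T:=\lceil8\sqrt{m_1}L^3\rceil .
$$

The absolute constant $C_1\ge500$ is fixed in Appendix A.5. The absolute constant $C_2$ is then taken so large that $L\ge10^4$ and $(KQR/\varepsilon_0)^{1000}\le e^L$. The word *polynomial* will always mean at most $(m_1m_2L)^{O(1)}$.

## 3 Relationships and computations

### 3.1 Relationship of the SLSIP problem to the penalized problem

**Lemma 3.1.** *Let $u_k=(x,y^{(k)})$ and $s\ge s_0:=\max_k(\rho_k(u_k)-1)^+$. Then the points $u_k':=u_k^0+(u_k-u_k^0)/(1+s)$ form a feasible solution of (1), with value at most*

$$\frac\sigma K\sum_k\phi_k(u_k)+\kappa(s-s_0).$$

*Consequently $F$ attains its minimum $F^*$ over $\mathbb R^{m_1}$ at some $x^*\in[0,1]^{m_1}$, and $\sigma F^*$ is the optimal value of (1).*

*Proof.* The points $u_k'$ lie in $\mathcal C_k$ and have the same first-stage part. Since $u_k-u_k'=s(u_k'-u_k^0)$, passing from $u_k$ to $u'_k$ raises $c^\top x+Kd^{(k)\top}y$ by at most $\kappa s$. The penalty terms contribute at least $\kappa s_0$ to $\frac\sigma K\sum_k\phi_k(u_k)$. This proves the bound. The last assertion follows by taking $s=s_0$ and noting that the penalties vanish at feasible points. ∎

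### 3.2 Computation of affine minorants

An affine function $l\le\psi$ is a *minorant of $\psi$ with error $\zeta$ at $u$* if $l(u)\ge\psi(u)-\zeta$.

**Lemma 3.2.** *If $|u|\le e^L$, then $O(L)$ separation calls determine $(\rho_k(u)-1)^+$ within $e^{-L}$. They also give a $1$-Lipschitz minorant of $\phi_k$ with error $e^{-L}$ at $u$.*

*Proof.* If $u\in\mathcal C_k$, use the zero minorant for the penalty. Otherwise bisect on the segment $u_k^0+t(u-u_k^0)$, $0\le t\le1$. This gives a feasible $t_-$ and an infeasible $t_+$ with $t_+-t_-\le e^{-6L}$, and necessarily $t_-\ge e^{-2L}$.

Write the constraint violated at $t_+$ as $a^\top(\cdot-u_k^0)\le1$. Then $|a|\le1/r$ and $a^\top(\cdot-u_k^0)\le\rho_k$. Moreover,

$$1/t_+<a^\top(u-u_k^0)\le\rho_k(u)\le1/t_- ,$$

and the two ends differ by at most $e^{-L}$. ∎

We call this operation a *minorant call*. The next lemma is due to Tarasov, Khachiyan and Erlikh [15]; see also [16].

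**Lemma 3.3.** *Cut a convex body by a hyperplane through the center of its maximum-volume inscribed ellipsoid. Every ellipsoid contained in one of the two parts has at most $0.9$ times the volume of that ellipsoid.*

**Lemma 3.4.** *Let $\psi$ be convex on a convex body $\mathcal Y\subset\mathbb R^q$. Suppose that at any point we can obtain a minorant with error $\zeta$ and with oscillation at most $B$ on $\mathcal Y$. After $O(q\ln(2+B/\zeta))$ such requests, the maximum $\hat\psi$ of the minorants and a known query point $\hat y$ satisfy $\psi(\hat y)\le\min_{\mathcal Y}\hat\psi+2\zeta$.*

*Proof.* Let $l_i$ be the minorant obtained at $y_i$. Query next at the center of the largest ellipsoid in

$$\mathcal Y_t:=\{y\in\mathcal Y:l_i(y)\le l_i(y_i),\ i\le t\}.$$

Let $\hat y$ attain $\beta:=\min_il_i(y_i)$, so that $\psi(\hat y)\le\beta+\zeta$. If some $l_i$ is constant, then $\hat\psi\ge\beta$ and we stop. If $\hat\psi(y')\le\beta-\zeta$ for some $y'$, then $\mathcal Y_t$ contains $y'+\min\{1,\zeta/B\}(\mathcal Y-y')$. By Lemma 3.3, this is impossible for $t>10q\ln(2+B/\zeta)$. ∎

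Apply Lemma 3.4 to $\phi_k(x,\cdot)$, keeping the minorants $l_i$ as functions of both variables. The convex function $x'\mapsto\min_y\max_il_i(x',y)$ lies below $f_k$, and we take its tangent at $x$. Thus $O(m_2L)$ minorant calls give a $1$-Lipschitz minorant of $f_k$ with error $2e^{-L}$ at $x$, together with a $2e^{-L}$-optimal $y$. We call this *solving realization $k$ at $x$*.

## 4 Properties of the recourse models and of the potential

### 4.1 A local norm and a test for its unit ball

Let $\mu$ be a finitely supported probability measure on $\mathbb R^{m_1}$ with mean $x$. Assume that it is not supported on a hyperplane and that every atom has mass at least $2^{-L}$. Define

$$\|a\|_{\mu}:=\tfrac14\min_{t\in\mathbb R}\mathbb E_{X\sim\mu}|a^\top X-t|,\qquad \|h\|:=\max\{a^\top h:\|a\|_\mu\le1\}.$$

Let $\mathcal B$ be the unit ball of $\|\cdot\|$. To draw a *test point*, choose $s$ uniformly from $\{0,\dots,L-1\}$ and average $2^s$ independent samples from $\mu$.

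**Lemma 4.1.** *If a closed convex set does not contain $x+\mathcal B$, then a test point lies outside it with probability at least $1/(128L^2)$.*

*Proof.* By separation, there is $a\ne0$ such that $a^\top(u-x)<\|a\|_\mu$ on the set. Put $\xi:=a^\top(X-x)$ and scale $a$ so that $\mathbb E\xi^+=\mathbb E(-\xi)^+=1$. Then $\|a\|_\mu\le1/2$ and $\xi\le2^L$. If $\mathbb P(\xi\ge1/2)\ge1/32$, the choice $s=0$ suffices.

Otherwise $\mathbb E[\xi;\,\xi\ge8]\ge1/4$. Hence for some $j=2^s$ with $0\le s<L$, the probability $p$ that $\xi\in[8j,16j)$ satisfies

$$\frac1{64Lj}\le p\le\frac1{8j}.$$

Take $j$ samples. Consider the event that the $i$th is the only one in this interval and that the negative parts of the others sum to at most $4j$. Its probability is at least $p(1-\frac18-\frac14)$. These $j$ events are disjoint, and on each of them the average is at least $4$. Their union has probability at least $1/(128L)$, and this $s$ is chosen with probability $1/L$. ∎

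### 4.2 Truncated recourse functions

In Sections 4.2 and 4.3 we fix numbers $v$ and $\Delta\in[\varepsilon_0,1]$ such that

$$v-2\Delta\le F^*\le v,\qquad F(x)\le v+\Delta .\tag{2}$$

Let $\ell_k$ be the minorant obtained by solving realization $k$ at $x$, and put $D_k:=f_k-\ell_k\ge0$. Let $\mathcal A^0$ be a set of realizations such that

$$D_k\le Q\Delta\ \text{ on }x+\mathcal B\qquad\text{for all }k\notin\mathcal A^0.\tag{3}$$

For $k\notin\mathcal A^0$ define the Lipschitz envelope

$$\tilde D_k(u):=\min_{u'}\big\{D_k(u')+Q^3\Delta\|u-u'\|\big\}.$$

It is convex and $Q^3\Delta$-Lipschitz for $\|\cdot\|$, and $0\le\tilde D_k\le D_k$. Any affine minorant $b$ of $D_k$ with $\|\nabla b\|_\mu\le Q^3\Delta$ also lies below $\tilde D_k$. Since $D_k\ge0$, applying this to a tangent at $u$ shows that, for $t>0$,

$$D_k\le tQ^3\Delta\ \text{ on }u+t\mathcal B\quad\Longrightarrow\quad\tilde D_k(u)=D_k(u).\tag{4}$$

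Given a set $\mathcal A\supseteq\mathcal A^0$, we call its members *active* and the other realizations *passive*. Put $\tilde f_k:=f_k$ for active $k$ and $\tilde f_k:=\ell_k+\tilde D_k$ for passive $k$, and let $\tilde F:=\frac1K\sum_k\tilde f_k$. A superscript $0$ refers to the case $\mathcal A=\mathcal A^0$. Thus $\tilde F^0\le\tilde F\le F$.

We say that $k\notin\mathcal A^0$ is *regular at $u$* if $\tilde D_k(u)\le Q^2\Delta/2$, and *irregular* otherwise. We write $\pi(u):=(1-\delta)u+\delta x$.

**Lemma 4.2.**

*(i) If $k$ is regular at $u$, then $D_k\le Q^2\Delta/2$ on $\pi(u)+\frac\delta2\mathcal B$, and $\tilde D_k(\pi(u))=D_k(\pi(u))$.*

*(ii) If $\|u-x\|\le6RL$, then $\tilde F^0(u)\ge v-R^2\Delta$.*

*(iii) If moreover $\tilde F^0(u)\le v+\Delta$, then at most $2R^2K/Q$ realizations are irregular at $u$.*

*Proof.* (i) There is $u'$ with $D_k(u')\le Q^2\Delta/2$ and $\|u-u'\|\le1/(2Q)\le\delta/2$. So $\pi(u)+\frac\delta2\mathcal B\subseteq(1-\delta)u'+\delta(x+\mathcal B)$. Now use (3), convexity and (4).

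(ii) Put $\beta:=12RL$ and $u':=x+(u-x)/\beta$. By (3) and (4), $\tilde F^0=F$ at $x$ and at $u'$. Convexity and (2) give

$$\tilde F^0(u)-v\ge\beta(F(u')-v)-(\beta-1)(F(x)-v)\ge-3\beta\Delta .$$

(iii) Let $\bar D:=\frac1K\sum_{k\notin\mathcal A^0}\tilde D_k$. The function $\tilde F^0-\bar D$ is convex. It is at most $v+\Delta$ at $x$ and at least $v-(Q+2)\Delta$ at $u'$. Hence it is at least $v-\beta(Q+3)\Delta$ at $u$. Therefore $\bar D(u)\le R^2Q\Delta$, and the count follows. ∎

**Lemma 4.3.** *Suppose that $|\cdot|/m_1\le\|\cdot\|\le e^{2L}|\cdot|$ and $\|u-x\|\le6RL$. Then $O(m_1m_2L^2)$ minorant calls give a minorant $b_k^u$ of $\tilde f_k$ with error $4e^{-L}$ at $u$.*

*Proof.* For active $k$, solve the realization. For passive $k$, apply Lemma 3.4 to $D_k+Q^3\Delta\|u-\cdot\|$ on the Euclidean ball of radius $m_1R^2$ about $u$. Let $\hat D\le D_k$ be the maximum of zero and the minorants of $D_k$ so obtained.

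On that ball, $\hat D+Q^3\Delta\|u-\cdot\|\ge\tilde D_k(u)-4e^{-L}$. The same holds outside the ball, because $\tilde D_k(u)\le R^2Q^3\Delta$. Take $\ell_k$ plus a tangent at $u$ to the Lipschitz envelope of $\hat D$. ∎

### 4.3 Tracking a second-stage solution

Each passive realization keeps a polyhedron $\Omega_k\subseteq\mathbb R^{m_1}\times[0,1]^{m_2}$. It contains every $(u,y)$ in this product with $\phi_k(u,y)-\ell_k(u)\le Q^2\Delta$.

Let $V_k(u)$ be the maximum of $\ln\det E$ over the ellipsoids $\{y+Ep:|p|\le1\}$, with $E$ positive definite, that lie in the slice $\{y:(u,y)\in\Omega_k\}$. We set $V_k(u)=-\infty$ if there are none. The containment is a convex condition on $(u,y,E)$, so $V_k$ is concave. Also $V_k\le0$. The realization keeps an affine function $U_k\ge V_k$ as well.

**Procedure Track$(k,z)$.** Put $u:=\pi(z)$.

1. If $V_k(u)<-m_2L$, report failure.
2. Let $y$ be the center of the largest ellipsoid in the slice at $u$. Make a minorant call at $(u,y)$, obtaining $l$.
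3. If $l(u,y)-\ell_k(u)>Q^2\Delta$, add the *cut* $l-\ell_k\le Q^2\Delta$ to $\Omega_k$ and return to 1.
4. Choose a supergradient $a$ of $V_k$ at $u$. If there is none, or if $\|a\|_\mu>8m_2L^2$, report failure. Otherwise report success, with $U_k^{\rm new}:=V_k(u)+a^\top(\cdot-u)$.

**Lemma 4.4.**

*(i) Track makes $O(m_2L)$ minorant calls. If it succeeds after $j$ cuts, then it has made $j+1$ calls, and*

$$D_k(\pi(z))\le2Q^2\Delta,\qquad (U_k-U_k^{\rm new})(\pi(z))\ge j/10 .$$

*(ii) If $k$ is regular at $z$, then $V_k(\pi(z))\ge-m_2L$ at all times, and Track succeeds.*

*Proof.* (i) By Lemma 3.3, each cut lowers $V_k(u)$ by at least $1/10$. The last call shows that $D_k(u)\le Q^2\Delta+e^{-L}$.

(ii) By Lemma 4.2(i), the slice at any point of $u+\frac\delta2\mathcal B$ contains all points of the cube within distance $Q^2\Delta/2$ of an optimal $y$. It therefore contains a ball of radius $e^{-L}$. So $-m_2L\le V_k\le0$ on $u+\frac\delta2\mathcal B$. Hence supergradients at $u$ exist and have norm at most $2m_2L/\delta=8m_2L^2$. ∎

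### 4.4 The potential

Let $H$ be convex and continuous on a nonempty compact convex set $P$ of $|\cdot|_M$-diameter at most $3R$. Define

$$h(g):=\max_{u\in P}\{g^\top M^\top u-H(u)\},\qquad\Phi:=\mathbb Eh(g).$$

The maximizer $Y(g)$ is almost surely unique, and $\nabla h(g)=M^\top Y(g)$. Put

$$\bar z:=\mathbb EY(g),\qquad \Sigma:=\mathbb E\big[M^\top(Y(g)-\bar z)g^\top\big].$$

Below, a prime marks the value of a quantity after the stated change.

**Lemma 4.5.**

*(i) If an affine function $l$ is added to $H$, then $\Phi'\le\Phi-l(\bar z)+3R|M^{-1}\nabla l|^2$.*

*(ii) If $P$ is replaced by a nonempty compact convex subset and a convex function $\psi\ge0$ is added to $H$, then*

$$\Phi-\Phi'\ge\psi(\bar z'),\qquad|\bar z-\bar z'|_M\le L(\Phi-\Phi')+1 .$$

*(iii) If $|p|=1$, $p^\top\Sigma p\le5/8$ and $M'=M(I+\eta pp^\top)$, then*

$$\Phi'-\ln\det M'\le\Phi-\ln\det M-\eta/4 .$$

*Proof.* (i) Put $a:=M^{-1}\nabla l$. Then $\Phi'=\mathbb Eh(g-a)-l(0)$, and convexity gives $h(g-a)-h(g)\le-a^\top M^\top Y(g-a)$. The laws of $g$ and $g-a$ have total variation distance at most $|a|$. Hence $|\mathbb EY(g-a)-\bar z|_M\le3R|a|$, which gives the claim.

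(ii) We have $h(g)-h'(g)\ge\psi(Y'(g))$, so the first claim follows from Jensen's inequality.

For the second, fix a unit vector $p$, put $\xi:=p^\top g$, and let $q(\xi):=\mathbb E[h(g)-h'(g)\mid\xi]$. The function $q$ is nonnegative and $3R$-Lipschitz, so $q(\xi)\le\mathbb Eq+3R(|\xi|+1)$. For $t\ge0$, Gaussian integration by parts gives

$$p^\top M^\top(\bar z-\bar z')=\mathbb E[\xi q]\le t\,\mathbb Eq+\mathbb E[(\xi-t)^+q]\le(t+1)\mathbb Eq+3Re^{-t^2/2}.$$

In the last step we used that $\mathbb E(\xi-t)^+$ and $\mathbb E[\xi(\xi-t)^+]=\mathbb P(\xi>t)$ are both at most $\frac12e^{-t^2/2}$. Take $t=\sqrt{2\ln(3R)}$.

(iii) Translate so that $\bar z=0$, which does not change $\Phi$ or $\Phi'$. With $g':=(I+\eta pp^\top)g$, convexity gives

$$h(g')-h(g)\le\frac\eta{1+\eta}\,(p^\top g')\,p^\top M^\top Y(g').$$

The laws of $g$ and $g'$ differ only in the direction $p$. The two densities in that direction satisfy $\int|t|\,|\varphi_{1+\eta}(t)-\varphi_1(t)|\,dt\le2\eta$, where $\varphi_s$ is the centered normal density with standard deviation $s$. So $\Phi'-\Phi\le\eta(5/8+6R\eta)\le2\eta/3$. Finally, $\ln(1+\eta)\ge11\eta/12$. ∎

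## 5 The decomposition algorithm and its complexity

Algorithm 5.1 receives a guess $v$ for $F^*$ and a tolerance $\varepsilon\in[\varepsilon_0,1)$. Its master problem is that of Section 4.4, with $H=G+S$. The affine function $G$ records the rehearsals, and the convex function $S$ records the objective.

A *batch* consists of independent Gaussian vectors $g_1,\dots,g_n$ and points $Y_i\in P$ that approximate $Y(g_i)$. We put

$$z:=\frac1n\sum_iY_i,\qquad\hat\Sigma:=\frac1n\sum_iM^\top(Y_i-z)g_i^\top .$$

The functions $S$, $\theta_k$ and $\tilde F$ below are stored implicitly. Only their terms for active or sampled realizations are ever evaluated, as explained in Lemma A.2.

---

**Algorithm 5.1.** Decomposition with rehearsals

**Initialize** $x:=x^0$, $\Delta:=1$, $M:=I$, $G:=0$ and $P:=\{u:|u-x^0|\le2\sqrt{m_1}\}$. Let $\mu$ be uniform on the points $x^0\pm4m_1e_i$.

**While** $\Delta>\varepsilon$, perform the following *phase*.

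1. **Screening.** Draw $L^4$ test points. Solve every realization at $x$ and at each test point. Let $\mathcal A:=\mathcal A^0$ consist of those $k$ for which some computed value of $D_k$ exceeds $(Q-1)\Delta$.

2. Set $\bar v:=v+\Delta/10$, $W:=0$, $S:=0$ and $P:=P\cap\{\tilde F\le\bar v\}$. For all $k$, set $\theta_k:=0$, $U_k:=0$ and $\Omega_k:=\mathbb R^{m_1}\times[0,1]^{m_2}$.

3. Repeat the following *step* until $T$ batches have been accepted. Draw a batch, and compute an estimate $\hat s$ of $\bar v-\tilde F(z)$ within $\eta\Delta$. Then carry out exactly one of (a)–(d).

   (a) **Stretch.** If $p^\top\hat\Sigma p<1/2$ for some unit vector $p$, set $P:=P\cap\{u:|u-z|_M\le R\}$ and then $M:=M(I+\eta pp^\top)$.

   (b) **Weighting.** Otherwise, if $W\hat s<2\sqrt{m_1}$, add $\eta/\Delta$ to $W$, add $\frac\eta\Delta b_k^z$ to each $\theta_k$, and add $\frac\eta\Delta\big(\frac1K\sum_kb_k^z-\bar v\big)$ to $S$.

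   If neither condition holds, toss a coin. Choose (c) with probability $1/(1+\eta)$ and (d) otherwise.

   (c) **Rehearsal.** Choose $k$ uniformly from $\{1,\dots,K\}$. If $k$ is passive and Track$(k,z)$ succeeds, let
   $$\tau_k(u):=(U_k-U_k^{\rm new})(\pi(u))-(U_k-U_k^{\rm new})(\pi(z)).$$
   In all other cases let $\tau_k:=0$. Add $\eta\frac{m_1}{m_2}\tau_k$ to $G$. Discard the new cuts and leave $U_k$ unchanged.

   (d) **Sweep.** Run Track$(k,z)$ for every passive $k$. On success, keep the cuts and set $U_k:=U_k^{\rm new}$. Let $\mathcal E$ be the set of failures. For $k\in\mathcal E$ define
   $$\omega_k:=\Big(\min_{|h|_M\le\sqrt{m_1}L^2}D_k(z+h)-\tilde D_k(z)-\sqrt{m_1}L^3Q^3\Delta\Big)^+ .$$
   Using Lemmas 3.4 and 4.3, compute an estimate $\hat\omega$ of $\bar\omega:=\frac1K\sum_{k\in\mathcal E}\omega_k$ within $\eta\Delta$. *Accept* the batch if $\hat\omega\le\hat s$, and *reject* it otherwise. In either case, add $\frac1K\sum_{k\in\mathcal E}(Wf_k-\theta_k)$ to $S$, set $\mathcal A:=\mathcal A\cup\mathcal E$, and then set $P:=P\cap\{\tilde F\le\bar v\}$.

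4. **Averaging.** Let $\mu'$ be uniform on the points $\pi(Y_i)$ of the accepted batches. With $\alpha:=1-\frac1{2(1-\delta)}$, set $\mu:=\alpha\mu+(1-\alpha)\mu'$. Let $x$ be the mean of $\mu$, and set $\Delta:=2\Delta/3$.

**Return** $x$.

---

The passes of the algorithm are its screenings and its sweeps. Stretching keeps the batches well spread, so that they provide a good norm for the next phase. Weighting ensures that a rejected sweep lowers the potential by $\sqrt{m_1}$. Rehearsals allow the second-stage cuts to be charged to the same potential.

**Proposition 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that $v-2\varepsilon\le F^*\le v$. With probability at least $1/2$, Algorithm 5.1 returns $x$ with $F(x)\le v+\varepsilon$ after $O(\sqrt{m_1}L^4)$ passes and*

$$O\big(K(m_2+\sqrt{m_1})L^6\big)+(m_1m_2L)^{O(1)}$$

*minorant calls.*

*Proof.* See Appendices A.1–A.5. ∎

A search over $v$ gives the main result.

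**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, there is a randomized algorithm that, with probability at least $0.99$, returns a feasible solution $(x,y^{(1)},\dots,y^{(K)})$ of (1) whose value is within $\epsilon$ of the optimum. It makes $O(\sqrt{m_1}L^6)$ passes and*

$$O\big(K(m_2+\sqrt{m_1})L^9\big)+(m_1m_2L)^{O(1)}$$

*separation calls, where $L=O\big(\ln\frac{2Km_1m_2}{r\epsilon}\big)$.*

*Proof.* See Appendix A.6. ∎

**Theorem 5.2.** *Let $m_2\ge2$, $r=1/8$ and $\epsilon=1/4$. Suppose that an algorithm returns a feasible $\epsilon$-minimizer $(x,y^{(1)},\dots,y^{(K)})$ with probability at least $2/3$ on every instance satisfying Assumptions 2.1 and 2.2. Then it makes more than $K(m_2-1)/8$ separation calls in the worst case.*

*Proof.* See Appendix A.7. ∎

Thus the oracle complexity of (1) is $\tilde\Theta(Km_2)$ when $m_2\ge\max\{2,\sqrt{m_1}\}$ and $K$ exceeds a fixed polynomial in $m_1m_2$.

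The proof of Theorem 5.1 uses the sets $\mathcal C_k$ only through separating hyperplanes. It therefore also covers closed convex constraint sets with such oracles. Convex semi-infinite constraints were proposed as future work in [1].

## 6 Conclusion

Given deterministic separation oracles and a strictly feasible point, the SLSIP problem can be solved in $\tilde O(\sqrt{m_1})$ passes. When the realizations are sufficiently numerous, the average number of separation calls per realization is $\tilde O(m_2+\sqrt{m_1})$. The dimension of the second stage is thus added to the number of passes, where nested methods multiply by it.

We have proved that the term $Km_2$ is necessary, but have not proved a lower bound for the term $K\sqrt{m_1}$. The main obstacle to practical use is the degree of the additive polynomial, which we have not tried to reduce.

## Appendix A. Complexity proofs

Throughout Appendices A.1–A.5 we assume the hypotheses of Proposition 5.1. There are at most $L/100$ phases. Since $\alpha\ge1/4$, every atom of $\mu$ has mass at least $2^{-L}$. All atoms are within distance $4m_1$ of $x^0$, so $|\cdot|\le m_1\|\cdot\|$. The norm $|\cdot|_M$ never decreases.

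Let $P^0\supseteq P$ be the intersection of the initial ball with the ellipsoids introduced by stretches. Let $\nu$ be the number of cuts kept in sweeps so far, and put

$$Z:=G(x^*)+2m_1L^2+\frac{m_1}{10Km_2}\,\nu .$$

A *fault* occurs if (3) fails after a screening, if some $Y_i\notin P$, if $\hat s$ misses its tolerance, or if a batch violates one of

$$|z-\bar z|_M\le\eta,\qquad|\hat\Sigma-\Sigma|\le\frac18,\qquad\max_{|p|=1}\frac1n\sum_i\big(|p^\top g_i|-\sqrt L\big)^+\le\frac1{12R}.\tag{5}$$

For the analysis, we stop the run as soon as it returns, completes $N$ steps, has $Z>m_1L^3/2$, or meets a fault. A faulty batch is not acted upon. We show by induction that the following invariants hold at the start of every step of the stopped run.

- **(I1)** The ball $\mathcal N:=\{u:|u-x^*|\le\varepsilon/20\}$ lies in $P$. The $|\cdot|_M$-diameter of $P^0$ is at most $3R$, and $|M|\le e^L$.
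- **(I2)** We have $F(x)\le v+\Delta$, $\|\cdot\|\le L|\cdot|_M$ and $\|x-x^*\|\le3RL$.

Both hold initially, when $\|\cdot\|$ is the maximum norm. Lemma A.3 propagates (I2), and Lemma A.4 propagates (I1). Together they give $P^0\subseteq x+6RL\,\mathcal B$, so the results of Section 4 apply on $P^0$.

We record two facts. First, $\theta_k\le W\tilde f_k$, so a sweep adds a nonnegative convex function to $S$. Second, summing the contributions of each realization gives the first inequality in

$$S\le W(\tilde F-\bar v),\qquad\tilde F\le F\le\bar v-\Delta/20\ \text{ on }\mathcal N .\tag{6}$$

In particular, $S\le0$ on $P$, and the constraints $\tilde F\le\bar v$ never cut into $\mathcal N$.

### A.1. Batches

By a *tilt* we mean the affine function added to $H$ in a weighting or a rehearsal.

**Lemma A.1.** *Suppose that a batch has no fault and causes no stretch, and let $\hat\mu$ be uniform on its points. Then*

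$$\|a\|_{\hat\mu}\ge\frac2L|M^{-1}a|\quad\text{for all }a.$$

*A tilt $l$ added in this step satisfies $|M^{-1}\nabla l|\le\eta R^3$, and $|l|\le1$ on $P^0$.*

*Proof.* Fix a unit vector $p$ and put $\xi_i:=p^\top M^\top(Y_i-z)$. By (5),

$$\frac12\le\frac1n\sum_i\xi_i\,p^\top g_i\le\frac{\sqrt L}n\sum_i|\xi_i|+\frac14 .$$

The $\xi_i$ have mean zero. Hence their mean absolute deviation about any constant is at least $1/(8\sqrt L)$, which gives the first claim. Also $\max_i\xi_i\ge1/(8\sqrt L)$, so $P$ contains the $|\cdot|_M$-ball of radius $1/L$ about $z$.

Let $b:=\frac1K\sum_kb_k^z$. Then $b\le\bar v$ on $P$, and $b(z)\ge\bar v-2R^2\Delta$ by Lemma 4.2(ii). So $|M^{-1}\nabla b|\le2LR^2\Delta\le R^3\Delta$.

For a rehearsal, (I2) gives $|M^{-1}\nabla\tau_k|\le L\|\nabla\tau_k\|_\mu\le16m_2L^3$. This proves the gradient bound in both cases. Finally, $|l(z)|\le2\eta R^2$, so $|l|\le2\eta R^2+3\eta R^4\le1$ on $P^0$. ∎

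**Lemma A.2.** *A batch and the estimate $\hat s$ can be computed with fault probability at most $R^{-13}$. This takes polynomially many minorant calls, plus polynomially many for each activation that has occurred so far. The degree of the second polynomial does not depend on $C_1$.*

*Proof.* *Sampling.* Consider any phase so far, with its own $\Delta$ and its own norm. For passive $k$, the functions $\tilde D_k$ and $b_k^u-\ell_k$ are $Q^3\Delta$-Lipschitz and bounded by $2R^2Q^3\Delta$ on $P^0$. Regard them as zero for active $k$.

Apply Hoeffding's inequality on a net of $P^0$. For any prescribed inverse-polynomial multiple of $\Delta$, a uniform sample of polynomial size approximates the average over $k$ to that accuracy, uniformly on $P^0$. The failure probability, over all averages needed in one step, can be made at most $e^{-L}$.

The $\ell_k$ are known, and we keep all active terms. We thus obtain convex uniform approximations of $S$ and of the constraint functions defining $P$. Lemma 4.3 supplies their minorants. In particular, we obtain $\hat s$.

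*Optimization.* Except with probability $e^{-L}$, all $|g_i|\le R$. Fix such a $g$ and let $o(u):=H(u)-g^\top M^\top u$. The function $H$ consists of at most $N$ tilts and some nonnegative terms, and $S(x^*)\le0$. Lemma A.1 therefore gives $o(x^*)-\min_{P^0}o\le B:=3N$.

Let $\chi$ be the maximum of $(\tilde F-\bar v)/\Delta$ over all constraints of this form imposed so far. Then $P=P^0\cap\{\chi\le0\}$ and $\chi(x^*)\le-1/10$. Put $\zeta:=R^{-200}$, $\zeta_1:=\zeta/(10B+1)$, and

$$\Xi:=o+\frac{B+1}{\zeta_1}(\chi+\zeta_1)^+ .$$

Lemma 3.4, applied to the sampled version of $\Xi$, finds a $\zeta_1$-minimizer $Y'$ of $\Xi$ on $P^0$ in $O(m_1L)$ iterations. Comparison with $x^*$ gives $\chi(Y')\le0$, so $Y'\in P$. Comparison with $(1-10\zeta_1)Y(g)+10\zeta_1x^*$ gives $o(Y')\le\min_Po+\zeta$. The stated costs follow.

*Accuracy.* For $s>0$, the $j$th coordinates of both $M^\top Y'$ and $M^\top Y(g)$ lie between

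$$\frac{h(g)-h(g-se_j)-\zeta}{s}\qquad\text{and}\qquad\frac{h(g+se_j)-h(g)+\zeta}{s}.$$

By Lemma 4.5(i), this interval has expected length at most $6Rs+2\zeta/s$. Take $s=\sqrt\zeta$. Outside the failure events above, inexact optimization then contributes at most $R^{-90}$ in expectation to each of the first two quantities in (5).

With exact maximizers, second moments bound the expectations of those two quantities by $3R/\sqrt n$ and $6R\sqrt{m_1/n}$. Symmetrization and the contraction inequality for $1$-Lipschitz functions [19, Theorem 4.12] bound the expectation of the third by $e^{-L/2}+4\sqrt{m_1/n}$. Markov's inequality completes the proof. ∎

### A.2. Progress in a phase

**Lemma A.3.** *A completed phase preserves (I2).*

*Proof.* Let $z_1,\dots,z_T$ be the means of the accepted batches. The new center is

$$x'=\frac12x+\frac1{2T}\sum_tz_t .$$

Fix $k\notin\mathcal A^0$. Define numbers $c_t\ge0$ by the status of $k$ in the $t$th accepted sweep:

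- $c_t:=\tilde D_k(z_t)$ if Track succeeded;
- $c_t:=\tilde D_k(z_t)+\omega_k$ if Track failed, which happens at most once;
- $c_t:=D_k(z_t)$ if $k$ was already active.

We claim that

$$2D_k(x')\le D_k(x)+\frac1T\sum_tc_t .\tag{7}$$

Let $b$ be a tangent to $D_k$ at $x'$ and put $\beta:=\|\nabla b\|_\mu$. Then $2D_k(x')=b(x)+\frac1T\sum_tb(z_t)$. If $\beta\le Q^3\Delta$, then $b\le\tilde D_k$, and (7) follows.

Suppose that $\beta>Q^3\Delta$. By (3), $\xi:=-b(x)\ge\beta-Q\Delta\ge\beta/2$. If Track succeeded at $z_t$, Lemma 4.4(i) gives

$$(1-\delta)b(z_t)-\delta\xi=b(\pi(z_t))\le2Q^2\Delta\le4\xi/Q,$$

so $b(z_t)\le\xi/2$. If Track failed at $z_t$, the minimizing $h$ in the definition of $\omega_k$ has $\|h\|\le\sqrt{m_1}L^3\le T/8$. Hence

$$b(z_t)\le D_k(z_t+h)+\beta T/8\le c_t+\beta T/4\le c_t+\xi T/2 .$$

If $k$ was active, then $b(z_t)\le c_t$. Summing gives $2D_k(x')\le-\xi+\frac\xi2+\frac\xi2+\frac1T\sum_tc_t$, which proves (7).

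Now add the affine parts $\ell_k$, use convexity for $k\in\mathcal A^0$, and average over $k$. At the start of each accepted sweep we have $\tilde F(z_t)+\bar\omega\le\bar v+2\eta\Delta$. Therefore

$$F(x')\le\tfrac12F(x)+\tfrac12(\bar v+2\eta\Delta)\le v+\tfrac23\Delta .$$

For the norm, let $\mu_t$ be uniform on the $t$th accepted batch. The definition of $\|\cdot\|_\mu$ as a minimum gives

$$\|a\|_{\mu^{\rm new}}\ge\big(\tfrac12-\delta\big)\|a\|_\mu+\frac1{2T}\sum_t\|a\|_{\mu_t}.\tag{8}$$

By Lemma A.1 and the monotonicity of $|\cdot|_M$, the right-hand side is at least $|M^{-1}a|/L$. This is the second part of (I2).

Finally, (I1) and Lemma A.1 give $|a^\top(z_t-x^*)|\le\frac32RL\|a\|_{\mu_t}$. By (8), the new norm of $x'-x^*$ is at most

$$\max\Big\{\frac{\|x-x^*\|}{1-2\delta},\ \frac32RL\Big\}.$$

Since $(1-2\delta)^L\ge1/2$, this quantity never exceeds $3RL$. ∎

### A.3. The potential inequality

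Let $\Psi:=\Phi+G(x^*)$. Let $n_{\rm rej}$ and $n_{\rm str}$ count the rejected sweeps and the stretches.

**Lemma A.4.** *Up to and including the stopping time,*

$$\Psi\ge\frac{\varepsilon|M|}{40}+\frac{W\Delta}{20},\qquad\frac\Psi2+\sqrt{m_1}\,n_{\rm rej}+\frac\eta4n_{\rm str}\le G(x^*)+2m_1L^2 .\tag{9}$$

*In particular $Z\ge0$. Moreover, (I1) is preserved.*

*Proof.* We follow the quantity $\Phi-\ln\det M$, which starts at no more than $2m_1$.

*Changes of phase.* Shrinking $P$ cannot increase it. Neither can resetting $S$ to zero, since $S\le0$ on $P$.

*Stretches.* Each lowers it by $\eta/4$, by (5) and Lemma 4.5(iii). For this purpose we may change $M$ first and shrink $P$ afterwards.

*Tilts.* By Lemmas 4.5(i) and A.1, a tilt $l$ changes it by at most $-l(z)+4\eta^2R^7$. The error terms sum to at most $1$. For a rehearsal, $l(z)=0$. For the first weighting of a phase, $-l(z)\le1$. After $i\ge1$ weightings we have $W=i\eta/\Delta$, so the next one has $-l(z)\le2\sqrt{m_1}/i+2\eta^2$. The weightings thus contribute at most $\sqrt{m_1}L$ per phase.

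*Sweeps.* No sweep increases $\Phi$. We show that a rejected one lowers it by at least $\sqrt{m_1}$. Since $W\Delta\le\eta N$, rejection implies

$$W\bar\omega\ge W\hat s-\eta W\Delta\ge\sqrt{m_1}.$$

Suppose that $\Phi-\Phi'<\sqrt{m_1}$. Lemma 4.5(ii) then gives $|\bar z'-z|_M\le\sqrt{m_1}L^2$. For $k\in\mathcal E$, the Lipschitz bound on $\tilde D_k$ yields

$$(Wf_k-\theta_k)(\bar z')\ge W(D_k-\tilde D_k)(\bar z')\ge W\omega_k .$$

Lemma 4.5(ii) now gives $\Phi-\Phi'\ge W\bar\omega\ge\sqrt{m_1}$, a contradiction.

Altogether,

$$\Phi-\ln\det M+\sqrt{m_1}\,n_{\rm rej}+\tfrac\eta4n_{\rm str}\le2m_1+1+\sqrt{m_1}L^2 .\tag{10}$$

Only a stretch can remove points of $\mathcal N$ from $P$. At the start of a step, $Z\le m_1L^3/2$, so the inductive hypothesis (9) gives $\Psi\le m_1L^3$. Apply Lemma 4.5(ii) with the subset $\{x^*\}$. Since $\Phi+H(x^*)\le\Psi$, we get $|x^*-z|_M\le L\Psi+2$. The $|\cdot|_M$-radius of $\mathcal N$ is at most $2\Psi$. As $(L+2)\Psi+2\le R$, a stretch retains $\mathcal N$. It leaves a diameter of at most $2R(1+\eta)\le3R$.

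It remains to derive (9). Choose a unit vector $p$ with $|M^\top p|=|M|$. In the maximum defining $h(g)$, substitute the point

$$u=x^*+\frac\varepsilon{20}\operatorname{sign}(p^\top Mg)\,p\in\mathcal N .$$

Its mean is $x^*$ and $G$ is affine. Taking expectations and using (6) gives the first inequality of (9). It follows that

$$\ln\det M\le m_1\ln|M|\le\frac{\varepsilon|M|}{80}+m_1\ln\frac{80m_1}\varepsilon\le\frac\Psi2+m_1L .$$

Inserting this in (10) gives the second inequality. If the run continues, (9) also gives $|M|\le40m_1L^3/\varepsilon\le e^L$. ∎

### A.4. The number of cuts

**Lemma A.5.** *At the stopping time, $\mathbb EZ\le4m_1L^2$.*

*Proof.* Condition on the history just before a coin toss. By Assumption 2.1, the outcome of Track$(k,z)$ is then determined for every $k$. So $\tau_k$ is determined, and it is the same whether the step turns out to be a rehearsal or a sweep. Put $\bar\tau:=\frac1K\sum_k\tau_k(x^*)$.

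Let $X$ be the sum of $\frac{m_1}{m_2}\bar\tau$ over the sweeps so far. At a coin toss, both $G(x^*)$ and $X$ have expected increment $\frac\eta{1+\eta}\frac{m_1}{m_2}\bar\tau$. The increments and the number of steps are bounded, so $\mathbb EG(x^*)=\mathbb EX$ at the stopping time.

If Track succeeds in a sweep after $j$ cuts, Lemma 4.4(i) gives

$$\tau_k(x^*)+j/10\le(U_k-U_k^{\rm new})(\pi(x^*)).$$

Within a phase, the right-hand sides telescope to $-U_k(\pi(x^*))$, where $U_k$ is the last function retained.

If $k$ is regular at $x^*$, then $-U_k(\pi(x^*))\le m_2L$ by Lemma 4.4(ii). Otherwise, the two tests in Track give

$$-U_k(\pi(x^*))\le m_2L+8m_2L^2\cdot3RL\le m_2R^2 .$$

By Lemma 4.2(iii), at most $2R^2K/Q$ realizations are irregular at $x^*$. So the average over $k$ is at most $2m_2L$ in each phase. Summing over the phases gives

$$X+\frac{m_1}{10Km_2}\nu\le2m_1L^2 ,$$

and the lemma follows on taking expectations. ∎

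### A.5. Active realizations and the proof of Proposition 5.1

**Lemma A.6.** *The expected number of activations in the stopped run, summed over all phases, is at most $R^{66}K/Q$.*

*Proof.* Let $\mathcal I$ be the set of realizations that have so far been irregular at a point or at the mean of some batch. By Lemma 4.2(iii), $|\mathcal I|\le2N(n+1)R^2K/Q$. By Lemma 4.4(ii), every realization activated in a sweep belongs to $\mathcal I$. Members of $\mathcal I$ account for at most $L|\mathcal I|\le R^{65}K/Q$ activations.

Let $J_k:=\mathbb E_\mu f_k-f_k(x)\ge0$. We claim that, at the start of each phase,

$$\frac1K\sum_{k\notin\mathcal I}J_k\le12R^2\Delta .\tag{11}$$

This holds initially by the Lipschitz bound. After an averaging,

$$J_k^{\rm new}=\alpha J_k+\big[\alpha f_k(x)+(1-\alpha)\mathbb E_{\mu'}f_k-f_k(x')\big].$$

For $k\notin\mathcal I$, (4) and Lemma 4.2(i) show that $f_k=\tilde f_k^0$ at $x$ and on the support of $\mu'$. So the bracket is at most the same expression with $\tilde f_k^0$ in place of $f_k$.

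That expression is nonnegative for every $k$, by convexity. Its average over all $k$ is at most $2R^2\Delta$. Indeed, $\tilde F^0\le v+\Delta$ at $x$ and on the support of $\mu'$, while $\tilde F^0(x')\ge v-R^2\Delta$. Since $\alpha\le1/2$, the new left-hand side of (11) is at most $8R^2\Delta=12R^2\cdot\frac23\Delta$. This proves (11).

By convexity, the expected value of $D_k$ at a test point is at most $\mathbb E_\mu D_k\le J_k+\Delta$. Activation in a screening requires $D_k\ge Q\Delta/2$ at one of the $L^4$ test points. By (11) and Markov's inequality, a screening activates at most $26L^4R^2K/Q$ realizations outside $\mathcal I$ in expectation. Summing over the phases finishes the proof. ∎

*Proof of Proposition 5.1.* We bound the probabilities of the unwanted events.

- **Faults.** By Lemma 4.1, a screening fault has probability at most $KLe^{-L^2/128}\le1/R$. By Lemma A.2, the other faults have total probability at most $NR^{-13}=1/R$.
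- **Large $Z$.** By Lemmas A.4 and A.5, the probability that $Z>m_1L^3/2$ at the stopping time is at most $8/L$.
- **Too many steps.** While $Z\le m_1L^3/2$, (9) bounds the number of stretches and weightings by $R/\eta$. The stopped run has at most $LT+\sqrt{m_1}L^3\le R$ sweeps, so its expected number of coin tosses is at most $2R/\eta$. Reaching $N=R^2/\eta$ steps requires at least $N/2$ tosses. This has probability at most $4/R$.
- **Too many activations.** By Lemma A.6, more than $R^{67}K/Q$ activations occur with probability at most $1/R$.

With probability at least $1/2$, none of these events occurs. The algorithm then returns, and (I2) gives $F(x)\le v+\varepsilon$. It has made $O(\sqrt{m_1}L^4)$ passes, and the bound on $Z$ together with (9) gives

$$\nu\le5Km_2L^3 .$$

We now count the minorant calls. Screenings use $O(Km_2L^6)$. Successful runs of Track in sweeps use $\nu+O(K\sqrt{m_1}L^4)$. Failed runs in sweeps use $O(Km_2L^2)$, since a realization fails in at most one sweep per phase. Rehearsals and sampled realizations use polynomially many.

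Finally, by Lemmas 4.3 and A.2, each activation causes at most $(m_1m_2L)^{C}$ further calls, where $C$ does not depend on $C_1$. Fix $C_1\ge500$ so that $Q\ge R^{67}(m_1m_2L)^C$. All activations together then cost at most $K$ calls. ∎

### A.6. Proof of Theorem 5.1

Since $F(x^0)-1\le F^*\le F(x^0)$, one pass at $x^0$ gives an interval of length at most $2$ that contains $F^*$. We maintain such an interval, together with a point whose value is at most its upper end.

Let the interval have midpoint $v$ and length $4\varepsilon$, where $\varepsilon\ge\varepsilon_0$. Run Algorithm 5.1 independently $L$ times. Abort any run that exceeds the bounds of Proposition 5.1 or cannot execute an instruction. For each returned point, use one pass to compute an upper estimate of $F$ with error at most $\varepsilon/2$.

If some estimate is at most $v+3\varepsilon/2$, make it the new upper end. Otherwise make $v$ the new lower end. The second decision is wrong only if $F^*<v$ and all $L$ runs fail. By Proposition 5.1, this has probability at most $2^{-L}$.

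Each round multiplies the length by at most $7/8$. So after $O(L)$ rounds we have, with probability at least $0.99$, a point $x$ with $F(x)\le F^*+\epsilon/(2\sigma)$. Solve all realizations at $x$, and use Lemma 3.2 to find $s\in[s_0,s_0+2e^{-L}]$. Lemma 3.1 then gives a feasible solution of (1) with error at most $\epsilon/2+2(\sigma+\kappa)e^{-L}\le\epsilon$.

There are $O(L^2)$ runs, and each minorant call takes $O(L)$ separation calls. This gives the stated bounds. ∎

### A.7. Proof of Theorem 5.2

Put $q:=m_2-1$ and write $y=(y_1,\dots,y_q,t)$. Choose independent uniform signs $s_{k,i}$. Realization $k$ has cost $t$ and constraints

$$s_{k,i}\big(y_i-\tfrac12\big)+t\ge\tfrac12,\qquad i=1,\dots,q .$$

Take $c=0$, with no first-stage constraints other than the bounds. Assumption 2.2 holds with $r=1/8$ at the point with $t=3/4$ and all other coordinates equal to $1/2$. The optimal value is $0$. A feasible solution of value at most $1/4$ determines all $Kq$ signs.

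The oracle returns a violated bound if there is one, and otherwise the first violated constraint. Expose the signs only as they are needed: while scanning $i=1,2,\dots$, expose $s_{k,i}$ if it is still unknown and at least one of its two values would cause a violation. Each exposure ends the scan with probability at least $1/2$. So a call exposes at most two signs in expectation, and the unexposed signs remain uniform.

With at most $Kq/8$ calls, all signs are exposed with probability at most $1/4$. If some sign is unexposed, the output is correct with probability at most $1/2$. The success probability is therefore at most $5/8<2/3$. ∎
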